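# A Curse of Dimensionality for Adaptive Varying-Coefficient Linear Models under Strong Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract:** We show that the dimension reduction offered by adaptive varying-coefficient linear models can be lost when β-mixing is weakened to strong mixing. Consider $n$ identically distributed observations with standard Gaussian regressors of dimension $d=n^{o(1)}$, bounded errors, bounded coefficient functions with two bounded derivatives, and mixing coefficients at most $k^{-b}$ for a fixed $b\ge2$. Under β-mixing, or with a known index, the regression function can be estimated at a polynomial rate. Under strong mixing with an unknown index, the minimax rate is polynomial if and only if $d=O(\log n)$. For strictly stationary processes we prove the impossibility when $d/(\log n\log\log n)\to\infty$. For homoscedastic errors and polynomially small bandwidths no smaller than $n^{-2/5}$, the profile least squares estimator of the index can become inconsistent at the same orders of $d$.

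*Key words and phrases:* Adaptive varying-coefficient model, curse of dimensionality, index parameter, minimax lower bound, profile least squares, strong mixing.

## 1. Introduction

The subject of this paper is the model
$$Y_t=\mu(\mathbf X_t)+\varepsilon_t,\qquad \mu(\mathbf X_t)=\mathbb X_t^\top\mathbf g_0(\boldsymbol\alpha_0^\top\mathbf X_t),\qquad E(\varepsilon_t\mid\mathbf X_t)=0. \tag{1.1}$$
Here $\mathbf X_t\in\mathbb R^d$ and $\mathbb X_t=(1,X_{t,1},\dots,X_{t,d-1})^\top$. The unit vector $\boldsymbol\alpha_0$ and the function $\mathbf g_0:\mathbb R\to\mathbb R^d$ are unknown. This is the adaptive varying-coefficient linear model of Fan, Yao and Cai (2003). Since $\mathbf g_0$ has a scalar argument, the exponent in the rate of estimation is expected not to depend on $d$.

Lu, Tjøstheim and Yao (2007) studied profile least squares for (1.1), with a global search for the index. Their conclusions are root-$n$ consistency, and estimation of $\mathbf g_0$ as accurate as with a known index. They take $d$ fixed and assume $\beta(k)=O(k^{-b})$, and their conditions force $b>6d$. When the index is known, the weaker strong mixing condition is customary; see Cai, Fan and Yao (2000). We ask whether it can replace β-mixing when the index is unknown, and whether $b$ must then grow with $d$.

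For independent data, an unknown index leaves the exponent of the minimax rate in single-index regression unchanged (Gaïffas and Lecué (2007), Lepski and Serdyukova (2014)). Under β-mixing, coupling handles very large function classes (Deb and Mukherjee (2024)). Under polynomial strong mixing, the results of Andrews and Pollard (1994), Hansen (2008) and Scholze and Steland (2024) require faster mixing for larger classes. A recent preprint, arXiv:2612.26461, treats geometric strong mixing. These results give sufficient conditions. We know of no earlier lower bound showing that strong mixing makes an unknown index costly.

We prove such a bound for all estimators, with Gaussian regressors. The governing quantity is
$$\tau=b(\log n)^2/d .$$
Apart from powers of $d\log n$, the minimax rate lies between $e^{-C\tau}$ and $e^{-c\tau}+n^{-1/5}$. So for $d=n^{o(1)}$, a polynomial rate requires $b$ to be at least of order $d/\log n$, and this order suffices. We also show that profile least squares can be driven to a prescribed wrong direction, even when the index is well identified. For strictly stationary processes, our negative results hold with $\tau\log(d\log n)$ in place of $\tau$. We do not close this gap.

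The main tool is a process over a finite field. Its past and future are nearly independent in the sense of strong mixing, yet $n$ consecutive values usually lie in a small subspace. It is a variant of the linear move-to-front chain of Brown (2000). The order $(\log n)^2$ was suggested by the generator of Impagliazzo, Nisan and Wigderson (1994), and the use of nested subspaces by Dikstein and Dinur (2019). Lemma 4.1 uses the argument of the leftover hash lemma (Impagliazzo, Levin and Luby (1989)). Modular equations were turned into Gaussian ridge structure, to prove computational hardness, by Gupte, Vafa and Vaikuntanathan (2022). The upper bounds combine Grothendieck's inequality, applied to strong mixing by Dehling and Philipp (1982), with a dyadic recursion in the style of Ibragimov (1975).

Section 2 defines the estimator and Section 3 states the results. Section 4 contains the probabilistic lemmas and Section 5 the main proofs. Two uniform convergence lemmas are proved in the Appendix.

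## 2. Estimation Procedure

The sign of the index is immaterial. We fix $\epsilon_0\in(0,1)$ and put
$$\mathbb B=\{\boldsymbol\alpha\in\mathbb R^d:\|\boldsymbol\alpha\|=1,\ \alpha_d\ge\epsilon_0\}.$$
Let $K_h=h^{-1}K(\cdot/h)$ and $w=1_{[-L,L]}$, with $L>0$ fixed. Given $\boldsymbol\alpha$, write $Z_t=\boldsymbol\alpha^\top\mathbf X_t$. Let $\widehat{\mathbf g}(z,\boldsymbol\alpha)$ be the component $\mathbf g$ of a minimiser over $(\mathbf g,\mathbf g')$ of
$$\sum_{t=1}^n\big[Y_t-\mathbb X_t^\top\{\mathbf g+\mathbf g'(Z_t-z)/h\}\big]^2K_h(Z_t-z)w(Z_t).$$
As in (2.6) of Lu, Tjøstheim and Yao (2007), $\widehat{\boldsymbol\alpha}$ minimises over $\mathbb B$
$$R_n(\boldsymbol\alpha)=\frac1n\sum_{t=1}^n\{Y_t-\mathbb X_t^\top\widehat{\mathbf g}(Z_t,\boldsymbol\alpha)\}^2w(Z_t).$$
Minimisation up to $o(1)$ is enough for our results.

For $\mathbf X\sim N(0,I_d)$, the approximation error in direction $\boldsymbol\alpha$ is
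$$\Delta(\boldsymbol\alpha)=\inf_{\mathbf g}E\big[\{\mu(\mathbf X)-\mathbb X^\top\mathbf g(\boldsymbol\alpha^\top\mathbf X)\}^2w(\boldsymbol\alpha^\top\mathbf X)\big].$$
The number $w_0=Ew(\boldsymbol\alpha^\top\mathbf X)$ does not depend on $\boldsymbol\alpha$, so the trimming favours no direction.

## 3. Main Results

### 3.1. Regularity conditions and notation

Throughout, $2\le b\le d\le n$ and $\Lambda=d\log n$. The numbers $b,d$, the function $\mu$ and the law of the process may depend on $n$.

Let $\alpha(k)$ be the supremum of $|\Pr(A\cap B)-\Pr(A)\Pr(B)|$ over all $t$, all events $A$ determined by the observations up to time $t$, and all $B$ determined by those from time $t+k$ on. Let $\beta(k)\ge\alpha(k)$ be the corresponding β-mixing coefficient.

**(C1)** (Design) The pairs $(\mathbf X_t,Y_t)$ are identically distributed, and $\mathbf X_t\sim N(0,I_d)$.

**(C2)** (Errors) $E(\varepsilon_t\mid\mathbf X_t)=0$ and $|\varepsilon_t|\le M$ for a fixed $M\ge1$.

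**(C3)** (Coefficient functions) $\mu$ belongs to the class $\mathcal M$ of functions (1.1) with $\boldsymbol\alpha_0\in\mathbb B$ and $\|\mathbf g_0\|,\|\dot{\mathbf g}_0\|,\|\ddot{\mathbf g}_0\|\le1$ everywhere.

**(C4)** (Mixing) $\alpha(k)\le k^{-b}$ for all $k\ge1$.

The next three conditions are used only for $\widehat{\boldsymbol\alpha}$.

**(C5)** (Variance) $E(\varepsilon_t^2\mid\mathbf X_t)=\sigma^2$, where $\sigma$ is fixed and $0<2\sigma^2\le M^2$.

**(C6)** (Kernel) $K$ is a symmetric Lipschitz density with compact support.

**(C7)** (Bandwidth) $n^{-2/5}\le h\le\Lambda^{-C_0}$, where $C_0$ is a sufficiently large absolute constant.

Let $\mathcal P$ be the set of laws satisfying (C1)–(C4). Let $\mathcal P_{\rm st}$ consist of its strictly stationary members, and $\mathcal P_\beta$ of its members with $\beta(k)\le k^{-b}$. The minimax rate $r_n(\mathcal P)$ is the infimum of those $r$ for which some estimator satisfies $\Pr(\|\widehat\mu-\mu\|_2>r)\le1/4$ throughout $\mathcal P$. The norm is that of $L^2\{N(0,I_d)\}$.

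Constants $c,C$ in exponents and in the theorems are absolute. Other constants may depend on $\epsilon_0,M,L,K,\sigma$, and are often absorbed into powers of $\Lambda$. All statements are for sufficiently large $n$. We write $P_n$ for the empirical measure and $P$ for the average of the marginal laws of the $n$ observations.

### 3.2. Asymptotic properties

**Theorem 3.1.** *There are $c,C>0$ such that the following hold.*

(i) $\ \Lambda^{-C}e^{-C\tau}\le r_n(\mathcal P)\le\Lambda^{C}(e^{-c\tau}+n^{-1/5})$.

(ii) $\ r_n(\mathcal P_{\rm st})\ge\Lambda^{-C(1+\tau)}$.

(iii) $\ r_n(\mathcal P_\beta)\le\Lambda^Cn^{-1/5}$. *The same bound holds over $\mathcal P$ if $\boldsymbol\alpha_0$ is known.*

The lower bounds use small, oscillating regression functions. The next theorem shows that, for the profile estimator, a strong signal does not remove the difficulty.

**Theorem 3.2.** *Assume* (C6) *and* (C7)*. There are $c,C>0$ such that the following hold.*

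(i) *Assume* (C1)–(C5)*, and that either $\log(1/h)\le c\tau$ or $\beta(k)\le k^{-b}$. Then $\Delta(\widehat{\boldsymbol\alpha})\to0$ in probability. Hence $\widehat{\boldsymbol\alpha}$ is consistent if*
$$\liminf_n\ \inf\{\Delta(\boldsymbol\alpha):\boldsymbol\alpha\in\mathbb B,\ \|\boldsymbol\alpha-\boldsymbol\alpha_0\|\ge\eta\}>0\quad\text{for every }\eta>0. \tag{3.1}$$

(ii) *Let $\mu\in\mathcal M$ and $\boldsymbol\alpha_*\in\mathbb B$ satisfy $\liminf\alpha_{*d}>\epsilon_0$ and $\limsup\Delta(\boldsymbol\alpha_*)<\sigma^2w_0$. If $\log(1/h)\ge C\tau$, there are processes satisfying* (C1)–(C5)*, with regression function $\mu$, for which*
$$\|\widehat{\boldsymbol\alpha}-\boldsymbol\alpha_*\|\to0\quad\text{in probability}.$$
*If $\log(1/h)\ge C\tau\log\Lambda$, they can be taken strictly stationary.*

**Corollary 3.3.** *Fix $b\ge2$ and let $d=n^{o(1)}$. Then $r_n(\mathcal P)=O(n^{-\gamma})$ for some $\gamma>0$ if and only if $d=O(\log n)$. If $d/(\log n\log\log n)\to\infty$, then $r_n(\mathcal P_{\rm st})\ge n^{-o(1)}$.*

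The corollary is immediate from Theorem 3.1.

**Remark 1.** Beyond these dimensions no estimator adapts to the unknown index in the minimax sense, because a known index permits the rate $n^{-1/5+o(1)}$. For fixed $b$ and $d\asymp(\log n)^2$, even the stationary minimax rate is no faster than a power of $1/\log n$. The lower bounds use only single-index regression functions.

**Remark 2.** Let $\mu(\mathbf x)=x_1\sin x_d$ and $d\ge3$. By rotation invariance, $\Delta$ is a function of $(\alpha_1,\alpha_d)$ that does not depend on $d$. It is continuous by (5.7) below. If $\Delta(\boldsymbol\alpha)=0$, the Hessian of $\mu$ vanishes on $\boldsymbol\alpha^\perp$ throughout a slab. This means $2v_1v_d\cos x_d-v_d^2x_1\sin x_d=0$ there for all $\mathbf v\perp\boldsymbol\alpha$, which forces $\boldsymbol\alpha=\boldsymbol\alpha_0$. Thus (3.1) holds. Since $\Delta\le E\mu^2<1/2$, Theorem 3.2(ii) applies to every $\boldsymbol\alpha_*$ away from the boundary of $\mathbb B$ once $\sigma^2w_0\ge1/2$.

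**Remark 3.** Our examples vary with $n$, so they do not conflict with limit theorems for one fixed process. Their regressors are not lagged responses.

## 4. Basic Lemmas

### 4.1. A mixing process that stays in a small subspace

Let $q$ be prime and let $\mathbb V$ be a finite-dimensional vector space over $\mathbb F_q$. Call two lists in $\mathbb V^N$ *equivalent* if one arises from the other by adding to each entry a linear combination of earlier entries. Call a function on $\mathbb V^N$ *triangular* if it is constant on equivalence classes.

**Lemma 4.1.** *Let $v_1,v_2,\dots$ be independent and uniform on $\mathbb V$, and let $\ell(1),\dots,\ell(N)$ be distinct positive integers. Put $A_k=\{1,\dots,k\}$ and $B_j=\{\ell(1),\dots,\ell(j)\}$. Suppose that, for all $k,j\le N$,*
$$k\in B_j\ \text{ and }\ \ell(j)\in A_k\quad\Longrightarrow\quad\max(|A_k\setminus B_j|,\,|B_j\setminus A_k|)\ge s. \tag{4.1}$$
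*If $f=f(v_1,\dots,v_N)$ and $g=g(v_{\ell(1)},\dots,v_{\ell(N)})$ are triangular, then*
$$|\operatorname{Cov}(f,g)|\le Nq^{-s/2}\|f\|_2\|g\|_2 .$$

**Proof.** Let $f_k$ and $g_j$ be the martingale differences of $f$ and $g$, each in the order of its own arguments. If $k\notin B_j$, integration over $v_k$ gives $Ef_kg_j=0$. Integration over $v_{\ell(j)}$ gives the same if $\ell(j)\notin A_k$.

Otherwise, by symmetry, assume that $I=A_k\setminus B_j\subset A_{k-1}$ has at least $s$ elements. Condition on the $v_a$ with $a\notin I\cup\{k\}$. Then $g_j$ is a function of $v_k$ alone. Centring it gives a function $g^\circ$ and does not change $Ef_kg_j$.

The substitution $v_k\mapsto v_k+\sum_{i\in I}c_iv_i$ preserves both the measure and $f_k$. So we may replace $g^\circ(v_k)$ by
$$q^{-|I|}\sum_{c\in\mathbb F_q^I}g^\circ\Big(v_k+\sum_{i\in I}c_iv_i\Big).$$
The arguments in this sum are uniform and pairwise independent. Therefore $|Ef_kg_j|\le q^{-s/2}\|f_k\|_2\|g_j\|_2$. Sum over $k,j$ and apply the Cauchy–Schwarz inequality. ∎

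Let $s\ge1$ be an integer, $J=1+\lceil2\log_2n\rceil$ and $N=10sJ$. Define *levels*
$$k_t=1+10s\min(J,1+\gamma_t)\le N+1$$
in one of two ways.

- In the *stationary case*, the $\gamma_t$ are independent with $\Pr(\gamma_t\ge i)=2^{-i}$ for $i\ge0$.
- In the *periodic case*, $2^{\gamma_t}$ is the largest power of two dividing $t$.

Start with a uniform list $E_0\in\mathbb V^N$. At each time $t\ge1$, do the following with fresh randomness.

1. With probability $n^{-2}$, *reset* the list to an independent uniform list.
2. Append a uniform vector, and call the entries $y_1,\dots,y_{N+1}$. Output $\zeta_t=y_{k_t}+\sum_{i<k_t}c_iy_i$, with independent uniform $c_i\in\mathbb F_q$.
3. Delete $y_{k_t}$, put $\zeta_t$ in front, and keep the first $N$ entries as $E_t$.

Given the level and the coefficients, the update before truncation is an invertible linear map. Hence every $E_t$ and every $\zeta_t$ is uniform, and $\{\zeta_t\}$ is strictly stationary in the stationary case.

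With probability at least $1-2/n$, neither a reset nor the level $N+1$ occurs up to time $n$. On this event, $\zeta_1,\dots,\zeta_n\in\operatorname{span}E_0$.

**Lemma 4.2.** *The process $\{\zeta_t\}$ has $\alpha(k)\le e^{-k/n^2}$. Moreover, $\alpha(1)\le Nq^{-s/2}$ in the periodic case, and $\alpha(1)\le Nq^{-s/2}+Ne^{-2s}$ in the stationary case.*

**Proof.** A reset makes all later outputs independent of the past. This gives the first bound.

For the other bounds, relabel time so that the past ends at time 0. Condition on the future levels and reset times, which are independent of the past and of $E_0$. Average out everything from the first reset on. It then suffices to bound $\operatorname{Cov}\{f(E_0),g\}$, where $f$ and $g$ take values in $[0,1]$ and $g$ is a function of the future outputs of the chain without resets.

*Step 1: $f$ may be taken triangular.* At level $k$ the output is uniform on $y_k+\operatorname{span}(y_1,\dots,y_{k-1})$. This coset is the same for equivalent lists, and equal outputs lead to equivalent new lists. So $E(g\mid E_0)$ is triangular, and we may average $f$ over equivalence classes.

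*Step 2: $g$ is triangular in another order.* Label the initial entries $v_1,\dots,v_N$. Label the appended vectors that get selected $v_{N+1},v_{N+2},\dots$. Call a step *new* if the entry it selects is not one of the outputs $\zeta_1,\zeta_2,\dots$.

Outputs occupy the front of the list. So, for $i\le N$, the $i$th new step is the first step after the previous new one whose level is at least $i$. Let $\kappa_i$ be its level and $\ell(i)$ the label it selects. Both depend only on the levels. After $N$ new steps the list consists of outputs.

At the $i$th new step, absorb into $v_{\ell(i)}$ the terms of the output that come from the non-output entries in front of it. Call the result $v'_{\ell(i)}$, and put $v_a'=v_a$ for all other labels. The absorbed entries have smaller labels. Thus, given the coefficients, the map $(v_a)\mapsto(v_a')$ is unitriangular. It follows that the $v_a'$ are independent, uniform and independent of the coefficients, and that $f(E_0)=f(v_1',\dots,v_N')$.

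By induction, the outputs in the list just before the $i$th new step span the same space as $v'_{\ell(1)},\dots,v'_{\ell(i-1)}$. The output at that step is therefore conditionally uniform on
$$v'_{\ell(i)}+\operatorname{span}(v'_{\ell(1)},\dots,v'_{\ell(i-1)}).$$
All other steps use only earlier outputs and independent randomness. Hence $E(g\mid v_a',\,a\in A_N\cup B_N)$ is a triangular function of $v'_{\ell(1)},\dots,v'_{\ell(N)}$. Lemma 4.1 now applies whenever (4.1) holds.

*Step 3: condition (4.1).* Suppose it fails at $(k,j)$. If $i\le j$ and $\ell(i)\le k$, then the first $\kappa_i$ entries of the list at the $i$th new step correspond to distinct labels in $A_k\cup B_j$. Hence $\kappa_i\le\min(k+r',N)$, where $r'=|B_j\setminus A_k|<s$.

Call $i$ *high* if $\kappa_i>\min(k+s,N)$. We have shown that fewer than $s$ of the indices $i\le j$ are high. Taking $i=j$ and using $\kappa_j>10s$ gives $k>9s$. Also $j\ge|A_k\cap B_j|>k-s$. Therefore
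$$\text{fewer than $s$ of the $8s$ indices in }(k-9s,\,k-s]\text{ are high}. \tag{4.2}$$

Possible levels are $10s$ apart, and $\kappa_i\ge i$. So for every index in this range that is not high, $\kappa_i$ equals the only possible level $\kappa^*$ in $(k-9s,k+s]$, and $\kappa^*\le N$.

In the periodic case, a larger level occurs between any two occurrences of $\kappa^*$, and it would produce a new step. So of any two consecutive indices in the range, at least one is high. This contradicts (4.2).

In the stationary case, each index in the range is high with conditional probability at least $1/2$, given the earlier steps. By Hoeffding's inequality, (4.2) has probability at most $e^{-2s}$. A union bound over $k$ completes the proof. ∎

### 4.2. A maximal inequality

The next lemma is needed for the upper bounds. Let $\{W_t\}$ be any sequence, let $\mathcal F$ be a finite family of functions bounded by one, and put $S_n(f)=\sum_{t\le n}\{f(W_t)-Ef(W_t)\}$.

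**Lemma 4.3.** *Each of the following holds with probability tending to one, uniformly in the law and in $\mathcal F$.*

(i) *If $\alpha(k)\le k^{-b}$ and $\log|\mathcal F|\le10^{-4}b(\log n)^2$, then $\max_f|S_n(f)|\le(b\log n)^6n^{11/20}$.*

(ii) *If $\beta(k)\le k^{-2}$, then $\max_f|S_n(f)|\le C\sqrt n\log(n|\mathcal F|)$.*

**Proof.** Covariances at lag $k$ are at most $4\alpha(k)$ in absolute value. So a sum over any $j$ indices has variance at most $15j$. Cut time into blocks of length $n_1=\lceil\sqrt n\rceil$, and treat odd and even blocks separately.

In case (ii), the coupling of Berbee (1979) makes the blocks independent outside an event of probability at most $n_1\beta(n_1)\to0$. Bernstein's inequality and a union bound give the claim.

For (i) we use Grothendieck's inequality in the following form (Pisier (2012), Theorem 2.1). If a real matrix satisfies $|\sum a_{ij}x_iy_j|\le a\max|x_i|\max|y_j|$ for all $x,y$, then there are probability vectors $p,p'$ with
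$$\Big|\sum a_{ij}x_iy_j\Big|\le2a\Big(\sum p_ix_i^2\Big)^{1/2}\Big(\sum p_j'y_j^2\Big)^{1/2}.$$
Apply this to the covariance form of two finite σ-fields whose mixing coefficient is at most $\alpha(n_1)$, with $a=4\alpha(n_1)$. Given $\rho>0$, discard the atoms of probability less than $2ap_i/\rho$, or less than $2ap_j'/\rho$ in the second σ-field. The discarded events have total probability at most $16\alpha(n_1)/\rho$. For variables $U,V$ that are measurable for the respective σ-fields and vanish on their discarded atoms,
$$|\operatorname{Cov}(U,V)|\le\rho\|U\|_2\|V\|_2. \tag{4.3}$$

Round the block sums to multiples of $1/n$, which changes any partial sum by at most one. Pad them with zeros to obtain $2^H\le2n_1$ terms. Let $T_I(f)$ be their sum over a dyadic interval $I$. Let $p_0$ be the largest power of two not exceeding $(b/48)\log_2n$, and set $\rho=64^{-p_0}$.

For every dyadic interval, discard atoms as above from the σ-fields generated by the rounded sums, for all $f\in\mathcal F$, in its two halves. Let $G_I$ be the event that no atom discarded at $I$ or at a dyadic subinterval of $I$ occurs. For the whole range, this event fails with probability at most $Cn^{1/2-b/2+b/8}\to0$.

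Fix $f$ and put $\nu_j(p)=\max_{|I|=2^j}\|1_{G_I}T_I(f)\|_p$. For $|I|=2^{j+1}$, let $U$ and $V$ be the variables $1_{G_{I'}}|T_{I'}(f)|$ for the two halves $I'$, set to zero on the atoms discarded at $I$. Then
$$1_{G_I}|T_I(f)|\le\max(U,V)+\sqrt{UV}.$$
Applying (4.3) to $U^{p/2}$ and $V^{p/2}$ gives, for $4\le p\le p_0$,
$$\nu_{j+1}(p)\le(2^{1/p}+1/64)\,\nu_j(p)+\nu_j(p/2).$$
The variance bound gives $\nu_j(2)\le C(2^jn_1)^{1/2}$ and, by interpolation, $\nu_0(p)\le Cn_1^{1-1/p}$. Induction on $j$ now yields, for $p=2,4,\dots,p_0$,
$$\nu_j(p)\le C\sqrt n\,p^6(33/32)^j\,2^{(j-H)/p}.$$
Thus $\nu_H(p_0)\le Cp_0^6n^{21/40}$. Taking the maximum over $\mathcal F$ multiplies this norm by at most $|\mathcal F|^{1/p_0}\le n^{1/100}$. Markov's inequality finishes the proof. ∎

## 5. Proof of the Main Results

### 5.1. Construction of the processes

Choose a prime $q\in[\Lambda^{20},2\Lambda^{20}]$. Take $s=\lceil20b\log n/\log q\rceil$ in the periodic case and $s=\lceil5b\log n\rceil$ in the stationary case. Lemma 4.2 gives $\alpha(1)\le n^{-4b}$, which implies $\alpha(k)\le k^{-b}$ for $k\le n^4$. For $k>n^4$ it gives $\alpha(k)\le e^{-\sqrt k}\le k^{-b}$. So the chain satisfies (C4).

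Put $m=\lceil(4N+4)/(d-1)\rceil$ and $D=(d-1)m$. Then $4N+4\le D\le\Lambda^3$, and
$$\log q^m\le\log q+\begin{cases}C\tau&\text{in the periodic case},\\ C\tau\log\Lambda&\text{in the stationary case},\end{cases} \tag{5.1}$$
with $C$ absolute. Let $\lambda\ge q^m$ be a number to be chosen later.

**Random digits of a Gaussian vector.** Write $\chi(y)=\exp(2\pi\mathrm iy)$, and consider the Fejér kernel
$$F(y)=\sum_{|k|<q/2}\Big(1-\frac{2|k|}{q+1}\Big)\chi(ky)\ge0 .$$
Given $\mathbf X\sim N(0,I_d)$, draw independent digits $\xi_{ij}\in\mathbb F_q$, for $i<d$ and $j\le m$, with
$$\Pr(\xi_{ij}=a\mid\mathbf X)=q^{-1}F(a/q-\lambda q^{j-1}X_i).$$
For an integer array $\theta$ with $|\theta_{ij}|<q/2$, orthogonality of characters gives the exact identity
$$E\{\chi(\theta\cdot\xi/q)\mid\mathbf X\}=c_\theta\,\chi(\boldsymbol\omega_\theta^\top\mathbf X). \tag{5.2}$$
Here
$$c_\theta=\prod_{i,j}\Big(1-\frac{2|\theta_{ij}|}{q+1}\Big),\qquad \omega_{\theta,i}=\lambda\sum_j\theta_{ij}q^{j-1}\quad(i<d),\qquad \omega_{\theta,d}=0 .$$

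We have $|\omega_{\theta,i}|\le\lambda^2$, and $\|\boldsymbol\omega_\theta\|\ge\lambda$ when $\theta\ne0$. Fourier inversion therefore gives, for every $a\in\mathbb F_q^D$,
$$\Pr(\xi=a)\ge q^{-D}(1-\lambda^de^{-\lambda^2})\ge q^{-D}(1-n^{-2}).$$
So the law of $\xi$ is a mixture of the uniform law, with weight $1-n^{-2}$, and a residual law.

**The null process.** Run the chain in $\mathbb V=\mathbb F_q^D\times\mathbb F_q$, and write its outputs as $(\xi_t,u_t)$. Independently at each time, with probability $n^{-2}$, replace $\xi_t$ by a draw from the residual law. Then draw $\mathbf X_t$ from the conditional law of $\mathbf X$ given $\xi=\xi_t$.

Thus $\mathbf X_t\sim N(0,I_d)$, and $u_t$ is uniform and independent of $\mathbf X_t$. Call the law of this process $\mathsf P_{\rm null}$.

**The alternatives.** Let $Q=\lceil q^{1/4}\rceil$ and $\Theta=\{0,\dots,Q-1\}^D$. For $\theta\in\Theta$, run the chain in the subspace
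$$\Gamma_\theta=\{(a,\theta\cdot a):a\in\mathbb F_q^D\}.$$
Generate $\xi_t$ and $\mathbf X_t$ as before, and keep $u_t=\theta\cdot\xi_t$ at the replacement times too. Call this law $\mathsf P_\theta$. Again $\mathbf X_t\sim N(0,I_d)$.

Independent randomisation at each time does not increase $\alpha(k)$. So all these processes satisfy (C4), and they are strictly stationary in the stationary case.

Let $\mathcal E$ be the event that no reset, no level $N+1$ and no replacement occurs up to time $n$. It is independent of $E_0$, and $\Pr(\mathcal E)\ge1-3/n$.

Let $W$ count the $\theta\in\Theta$ with $E_0\in\Gamma_\theta^N$. Under $\mathsf P_{\rm null}$ these events have probability $q^{-N}$. They are pairwise independent, because the vectors $(\theta,-1)$ are pairwise linearly independent. Hence
$$EW=Q^Dq^{-N}\ge q,\qquad\operatorname{Var}(W/EW)\le1/q. \tag{5.3}$$

### 5.2. Proof of Theorem 3.1

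*Lower bounds.* Take $\lambda=q^m$ and $A=(4\pi\lambda^4)^{-2}$, and put
$$Y_t=A\cos2\pi(\lambda^4X_{t,d}+u_t/q).$$
Under $\mathsf P_{\rm null}$ the regression function is zero. Under $\mathsf P_\theta$, by (5.2), it is
$$\mu_\theta(\mathbf x)=Ac_\theta\cos2\pi(\lambda^4x_d+\boldsymbol\omega_\theta^\top\mathbf x).$$
The frequency vector has norm at most $2\lambda^4$, and its direction lies in $\mathbb B$. So $\mu_\theta\in\mathcal M$. The errors are bounded by $2A\le1$. Since $c_\theta\ge1-2DQ/q\to1$, we have $\|\mu_\theta\|_2\ge A/2$.

If $\theta$ is uniform on $\Theta$, the law of $E_0$ has density $W/EW$ with respect to its null law. On $\mathcal E$, the sample is the same function of $E_0$ and of the auxiliary randomness in every model. By (5.3), the total variation distance between the null and the mixed laws of the sample is at most $q^{-1/2}+3/n\to0$.

If the minimax rate were less than $A/4$, the test $\|\widehat\mu\|_2>A/4$ would have both error probabilities at most $1/4$. This is impossible. So the rate is at least $A/4$, and (5.1) gives both lower bounds.

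*Upper bounds.* Let $\mathcal C=[-\log n,\log n]^d$. Let $\mathcal H$ consist of the functions $V1_{\mathcal C}1\{\boldsymbol\alpha^\top\mathbf x\le z\}$ with $V\in\{1,x_1,\dots,x_{d-1}\}$, $\boldsymbol\alpha\in\mathbb B$ and $z\in\mathbb R$. If the index is known, restrict both $\mathcal H$ and $\mathcal M$ to it.

Choose $\widehat\mu$ from a countable dense subset of $\mathcal M$ so as to minimise, within $1/n$,
$$\sup_{f\in\mathcal H}\big|P_n(Yf)-E\{\mu'(\mathbf X)f(\mathbf X)\}\big|$$
as a function of $\mu'$. At $\mu'=\mu$ this is at most $2\mathcal D_n$, where $\mathcal D_n$ is defined in Lemma A.1. Hence $|\langle\widehat\mu-\mu,f\rangle|\le4\mathcal D_n+1/n$ for all $f\in\mathcal H$.

On $\mathcal C$, every member of $\mathcal M$ is a signed mixture of members of $\mathcal H$, with total mass at most $d(1+2\Lambda)$. The contribution of $\mathcal C^c$ to $\|\widehat\mu-\mu\|_2^2$ is at most $1/n$. Therefore
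$$\|\widehat\mu-\mu\|_2^2\le\Lambda^C(\mathcal D_n+1/n).$$
For (iii), apply Lemma A.1 with $\delta=1/n$. For (i), apply it with $\delta=\max(e^{-c_1\tau},1/n)$. If this $\delta$ exceeds $1/\Lambda$, the asserted bound is trivial, since $\|\mu\|_2\le\sqrt d$. ∎

### 5.3. Proof of Theorem 3.2

With probability tending to one, $\mathbf X_t\in\mathcal C$ for all $t\le n$. We work on this event.

Let $\mathcal V$ be the set of products of two members of $\{1,X_1,\dots,X_{d-1},\mu(\mathbf X),\varepsilon\}$, repetitions allowed. Write TV for total variation. Call $\boldsymbol\alpha$ *regular for* $V\in\mathcal V$ if
$$\big|(P_n-P)\{V\psi(\boldsymbol\alpha^\top\mathbf X)\}\big|\le h^{1/9}\{\|\psi\|_1+h\operatorname{TV}(\psi)\} \tag{5.4}$$
for every piecewise Lipschitz $\psi$ that vanishes outside $[-L,L]$. Inserting the factor $1_{\mathcal C}$ changes the left side by at most $\operatorname{TV}(\psi)/n$.

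*Part (i).* Each such $\psi$ is a mixture of indicators of half-lines, with total mass $\operatorname{TV}(\psi)$. Lemma A.1 with $\delta=h^2$, together with (C7), gives
$$\mathcal D_n/h\le\Lambda^C(h+n^{-1/20})=o(h^{1/9}). \tag{5.5}$$
So, with probability tending to one, every $\boldsymbol\alpha\in\mathbb B$ is regular for every $V$. By Lemma A.2, $R_n-\Delta-\sigma^2w_0\to0$ uniformly on $\mathbb B$. Since $\Delta(\boldsymbol\alpha_0)=0$, the claim follows.

*Part (ii).* Take $\lambda=h^{-1/5}$. By (5.1), (C7) and the hypothesis, $\lambda\ge q^m$. Under $\mathsf P_{\rm null}$, put
$$\varepsilon_t=\sqrt2\,\sigma\cos2\pi(\lambda^4\boldsymbol\alpha_*^\top\mathbf X_t+u_t/q),\qquad Y_t=\mu(\mathbf X_t)+\varepsilon_t .$$
Conditions (C1)–(C5) hold. Fix $\eta>0$.

*Step 1: regularity.* We claim that the following hold with probability tending to one.

- Every $\boldsymbol\alpha\in\mathbb B$ is regular for all $V$ that do not involve $\varepsilon$.
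- Every $\boldsymbol\alpha\in\mathbb B$ with $\|\boldsymbol\alpha-\boldsymbol\alpha_*\|\ge\eta$ is regular for all $V$.

Condition on the whole sequence $(\xi_t,u_t)$. The observations become independent, so Lemma A.1(b) gives (5.5) with the average conditional law in place of $P$. It remains to compare each conditional law with $P$.

Conditionally, the coordinates of $\mathbf X_t$ are independent. The last has the standard normal density $\phi$. The others have densities $p_i\propto\phi T_i$, where
$$T_i(x)=\prod_jF(\xi_{t,ij}/q-\lambda q^{j-1}x).$$
The function $T_i$ is nonnegative, with period $1/\lambda$ and mean one. Integration by parts shows that the distribution function of $p_i$ is within $C/\lambda$ of the normal one. Expanding the product shows that $T_i\le\lambda$ and $|T_i'|\le2\pi\lambda^3$, so $\operatorname{TV}(p_i)\le C\lambda^3$.

Change variables from $x_d$ to $z=\boldsymbol\alpha^\top\mathbf x$. If $V$ does not involve $\varepsilon$, the conditional mean of $V1_{\mathcal C}\psi(\boldsymbol\alpha^\top\mathbf X)$ is
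$$\int\psi(z)\Big\{\int G_z\prod_{i<d}p_i(x_i)\,dx_i\Big\}dz,\qquad G_z=V1_{\mathcal C}\,\phi(x_d)/\alpha_d. \tag{5.6}$$
As a function of any one $x_i$ with $i<d$, $G_z$ has supremum and variation at most $\Lambda^C$. Replacing the $p_i$ by $\phi$, one at a time, therefore changes (5.6) by at most $\Lambda^C\lambda^{-1}\|\psi\|_1$. This proves the first claim.

The remaining $V$ are handled by writing $\varepsilon^2=\sigma^2+\sigma^2\cos4\pi(\lambda^4\boldsymbol\alpha_*^\top\mathbf X+u/q)$. We must then bound (5.6) with an extra factor $\cos2\pi j(\lambda^4\boldsymbol\alpha_*^\top\mathbf x+u_t/q)$, for $j=1,2$. The corresponding $P$-means are zero.

For fixed $z$, the frequency vector of this factor is $j\lambda^4\{\boldsymbol\alpha_*-(\alpha_{*d}/\alpha_d)\boldsymbol\alpha\}$. Its last coordinate is zero and its norm is at least $\lambda^4\eta/2$. So some coordinate $i<d$ has modulus at least $\lambda^4\eta/(2\sqrt d)$. Integration by parts in that coordinate gives the bound $\Lambda^C(\lambda\eta)^{-1}\|\psi\|_1$. This proves the second claim.

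By Lemma A.2, it follows that
$$\inf_{\|\boldsymbol\alpha-\boldsymbol\alpha_*\|\ge\eta}R_n(\boldsymbol\alpha)\ge\sigma^2w_0-o_P(1).$$

*Step 2: a direction that fits the errors.* By (5.3), with probability tending to one, $\mathcal E$ occurs and $W>0$. Then some $\theta\in\Theta$ satisfies $u_t=\theta\cdot\xi_t$ for all $t\le n$. Let $\widetilde{\boldsymbol\alpha}$ be the direction of $\lambda^4\boldsymbol\alpha_*+\boldsymbol\omega_\theta$. Then $\|\widetilde{\boldsymbol\alpha}-\boldsymbol\alpha_*\|\le2\sqrt d\,\lambda^{-2}$, so $\widetilde{\boldsymbol\alpha}\in\mathbb B$.

With $Z_t=\widetilde{\boldsymbol\alpha}^\top\mathbf X_t$, write $\varepsilon_t=a(Z_t)+\varrho_t$, where
$$a(z)=\sqrt2\,\sigma\cos(2\pi\|\lambda^4\boldsymbol\alpha_*+\boldsymbol\omega_\theta\|z).$$
Whatever the value of $\theta$,
$$|\varrho_t|\le CQ\sum_{i,j}\big|\chi(\xi_{t,ij}/q)-\chi(\lambda q^{j-1}X_{t,i})\big|.$$
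By (5.2), each summand has mean square $4/(q+1)$. Hence $P_n\varrho^2=O_P(Q^2D^2/q)=O_P(\Lambda^{-4})$. Also, $a$ varies by at most $C\lambda^4h=C/\lambda$ over a kernel window.

The local fit is linear in the responses and reproduces constants. For the fit at $Z_t$, apply (A.1) to the responses $\varepsilon_i-a(Z_t)$, $i\le n$. Then average over $t$ with weights $w(Z_t)$, using the symmetry of $K$ and the second bound in (A.1). This shows that the mean squared residual from fitting the errors alone is at most
$$C\Lambda^2(\lambda^{-2}+P_n\varrho^2)=o_P(1).$$
By Step 1 and Lemma A.2, the mean squared residual from fitting $\mu(\mathbf X_t)$ alone is $\Delta(\widetilde{\boldsymbol\alpha})+o_P(1)$.

Finally, the functions competing in the definition of $\Delta(\boldsymbol\alpha)$ are those that are affine on every hyperplane orthogonal to $\boldsymbol\alpha$. So if $O$ is the plane rotation taking $\boldsymbol\alpha$ to $\boldsymbol\alpha'$, then
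$$|\Delta(\boldsymbol\alpha)^{1/2}-\Delta(\boldsymbol\alpha')^{1/2}|\le\|\mu\circ O-\mu\|_2\le Cd\,\|\boldsymbol\alpha-\boldsymbol\alpha'\|. \tag{5.7}$$
It follows that $R_n(\widetilde{\boldsymbol\alpha})\le\Delta(\boldsymbol\alpha_*)+o_P(1)$. By hypothesis, this stays below the bound of Step 1. Thus $\Pr(\|\widehat{\boldsymbol\alpha}-\boldsymbol\alpha_*\|<\eta)\to1$. ∎

## Appendix

**Lemma A.1.** *Let $\mu\in\mathcal M$ and $|\varepsilon_t|\le M$. Suppose each $X_{t,d}$ is standard normal and independent of the other coordinates of $\mathbf X_t$. The observations need not be identically distributed. Put*
$$\mathcal D_n=\max_{V\in\mathcal V}\ \sup_{\boldsymbol\alpha\in\mathbb B,\,z\in\mathbb R}\big|(P_n-P)\big(V1_{\mathcal C}1\{\boldsymbol\alpha^\top\mathbf X\le z\}\big)\big|,$$
*and let $1/n\le\delta\le1/\Lambda$. There is an absolute $c_1>0$ such that $\mathcal D_n\le\Lambda^C(\delta+n^{-9/20})$ with probability tending to one, uniformly in the law, in each of these cases:*

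(a) (C4) *holds and $\log(1/\delta)\le c_1\tau$;*

(b) $\beta(k)\le k^{-2}$;

(c) (C4) *holds and the supremum is restricted to one fixed $\boldsymbol\alpha$.*

**Proof.** On $\mathcal C$ we have $\|\mathbf x\|\le\Lambda$ and $|V|\le C\Lambda^2$. Take a $(\delta/\Lambda)$-net of $\mathbb B$ and a grid of mesh $\delta$ in $[-\Lambda-1,\Lambda+1]$. Within $\mathcal C$, each half-space lies between two half-spaces that share a net direction and whose grid thresholds differ by at most $4\delta$.

Every $\boldsymbol\alpha^\top\mathbf X_t$ has density at most $1/\epsilon_0$. Treating the positive and negative parts of $V$ separately, we may therefore restrict the supremum to the net and the grid at a cost of $\Lambda^C\delta$. The resulting family has at most $\delta^{-Cd}$ members, or at most $n^C$ members in case (c). Apply Lemma 4.3, noting that $b\log n\le\Lambda$. ∎

**Lemma A.2.** *Assume* (C1)–(C3) *and* (C5)–(C7)*, and let $\mathbf X_t\in\mathcal C$ for all $t\le n$. If $\boldsymbol\alpha\in\mathbb B$ is regular for all $V$, then*
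$$|R_n(\boldsymbol\alpha)-\Delta(\boldsymbol\alpha)-\sigma^2w_0|\le\Lambda^Ch^{1/9}=o(1).$$
*If $\boldsymbol\alpha$ is regular for all $V$ not involving $\varepsilon$, the same holds for the responses $\mu(\mathbf X_t)$, with $\sigma$ replaced by zero. In that case, for $|z|\le L$ and $t\le n$, the local fit $\widehat{\mathbf g}^{\,y}$ to arbitrary responses $y_1,\dots,y_n$ satisfies*
$$|\mathbb X_t^\top\widehat{\mathbf g}^{\,y}(z)|^2\le C\Lambda^2P_n\{y^2K_h(Z-z)w(Z)\},\qquad P_n\{K_h(Z-z)w(Z)\}\le C. \tag{A.1}$$

**Proof.** Put $Z=\boldsymbol\alpha^\top\mathbf X$ and $\Sigma(z)=E(\mathbb X\mathbb X^\top\mid Z=z)$. For $a\in\mathbb R$ and $\mathbf v\in\mathbb R^d$ with $v_d=0$,
$$E\{(a+\mathbf v^\top\mathbf X)^2\mid Z=z\}\ge(a+z\mathbf v^\top\boldsymbol\alpha)^2+\epsilon_0^2\|\mathbf v\|^2 .$$
Hence $\Sigma(z)\ge cI$ on $[-L,L]$. The infimum defining $\Delta(\boldsymbol\alpha)$ is attained at
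$$\mathbf g(z)=\Sigma(z)^{-1}E\{\mathbb X\mu(\mathbf X)\mid Z=z\}.$$
The conditional law of $\mathbf X$ given $Z=z$ is a fixed Gaussian law shifted by $z\boldsymbol\alpha$. So (C3) bounds the supremum and the Lipschitz constant of $\mathbf g$ on $[-L,L]$ by $\Lambda^C$.

Let $\widehat\Phi(z)$ and $\widehat\Psi(z)$ be the matrix and the right side of the local normal equations, divided by $n$. Let $\Phi(z)$ and $\Psi(z)$ be their expectations. Then
$$\Phi(z)=\int\begin{pmatrix}1&u\\u&u^2\end{pmatrix}\otimes\Sigma(z+hu)\,K(u)\,(w\phi)(z+hu)\,du\ge cI,$$
because at least one half of the kernel window lies in $[-L,L]$. The Lipschitz bound gives
$$\big\|\Psi(z)-\Phi(z)(\mathbf g(z)^\top,\mathbf 0^\top)^\top\big\|\le\Lambda^Ch .$$

By (5.4), the entries of $\widehat\Phi-\Phi$ and $\widehat\Psi-\Psi$ are $O(h^{1/9})$. Thus $\widehat\Phi\ge cI$ and $\|\widehat{\mathbf g}-\mathbf g\|\le\Lambda^Ch^{1/9}$ on $[-L,L]$. Consequently $R_n(\boldsymbol\alpha)$ is within $\Lambda^Ch^{1/9}$ of $P_n[\{Y-\mathbb X^\top\mathbf g(Z)\}^2w(Z)]$.

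Expanding the square gives $O(d^2)$ terms $V\psi(Z)$ with $\operatorname{TV}(\psi)\le\Lambda^C$. Another use of (5.4) replaces $P_n$ by $P$, and the resulting expectation is $\Delta(\boldsymbol\alpha)+\sigma^2w_0$. For the responses $\mu(\mathbf X_t)$, the same argument uses only those $V$ that do not involve $\varepsilon$.

Finally, weighted least squares is a projection. So its coefficient vector $\widehat{\mathbf c}$ satisfies
$$\widehat{\mathbf c}^\top\widehat\Phi(z)\widehat{\mathbf c}\le P_n\{y^2K_h(Z-z)w(Z)\}.$$
Together with $\widehat\Phi\ge cI$ and $\|\mathbb X_t\|\le\Lambda$, this gives the first bound in (A.1). The second concerns the first diagonal entry of $\widehat\Phi$, and follows from (5.4). ∎
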